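\documentclass[a4paper,10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,enumerate}
\numberwithin{equation}{section}
\newtheorem{thrm}{Theorem}[section]
\newtheorem{prpstn}[thrm]{Proposition}
\newtheorem{lmm}[thrm]{Lemma}
\newtheorem{crllr}[thrm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfntn}[thrm]{Definition}
\newtheorem{rmrk}[thrm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Lb}{\mathbb{L}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\Pt}{\mathcal{P}_2}
\newcommand{\As}{\mathscr{A}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\vp}{\varphi}
\newcommand{\Om}{\Omega}
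\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\im}{Im}

\begin{document}
\title{Junction conditions in the Wasserstein space for mean field control problems on multi-domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We identify the junction conditions for the deterministic optimal control of a continuum of interacting agents in a space cut by finitely many crossing hyperplanes. The dynamics and the running cost may jump across the hyperplanes and may depend on the mass present in each subdomain. The Hamilton-Jacobi-Bellman (HJB) equation is then posed on the Wasserstein space, with a Hamiltonian which is discontinuous both in the position and in the measure. We assume bounded and piecewise Lipschitz data, convex sets of velocities and costs, and controllability in the normal directions at the interfaces. We prove a comparison principle for semi-continuous sub and supersolutions. The value function is the unique viscosity solution when the final cost is continuous, and the unique bilateral solution when it is lower semi-continuous. For Lipschitz final costs and bounded initial positions, the $N$-agent problems converge at an explicit rate, which is the optimal one $N^{-1/d}$ in dimension $d\geq3$.
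\end{abstract}

\section*{Introduction}
We consider a large population of agents, steered by a central planner in a space $\R^d$ which is divided into subdomains by hyperplanes. Each subdomain and each interface has its own dynamics and running cost. These depend on how the population is distributed, for instance on the fraction of agents in each subdomain. With $N$ agents this is a control problem on a multi-domain of $\R^{dN}$. Even one interface in $\R^d$ produces $N$ mutually orthogonal hyperplanes and $2^N$ cells, which is the geometry studied by Ghilli, Rao and Zidani \cite{GRZ}. Our aim is to find what the junction conditions become when $N\to\infty$, and to prove that they determine the value function.

In finite dimension, Bressan and Hong \cite{BH} introduced tangential HJB inequalities on the strata of a stratified domain. Barles, Briani and Chasseigne \cite{BBC,BBC2} showed for two domains that Ishii's conditions alone do not give uniqueness, and brought out the role of normal controllability. Barles and Chasseigne \cite{BC,BCbook} obtained a comparison principle for semi-continuous solutions on general stratifications. Another line of work starts from the essential dynamics of Barnard and Wolenski \cite{BW}, continues with \cite{RZ,RSZ,GRZ}, and leads to the strong comparison principle of Jerhaoui and Zidani \cite{JZ}. The paper \cite{GRZ} also considers lower semi-continuous final costs, by means of bilateral solutions in the spirit of Barron and Jensen \cite{BJ} and Frankowska \cite{F}. For networks we refer to \cite{IM}.

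For first order HJB equations on the Wasserstein space, see \cite{GT,BF,DJS,Ber,BL}. The comparison results there rely on a continuity property of the Hamiltonian with respect to the position and the measure. The value function is characterized as a minimal supersolution in \cite{AH}. The convergence of $N$-agent problems with continuous data is studied in \cite{FLOS,GMS}, and rates in the presence of noise in \cite{DDJ}. Junctions appear in first order mean field games on networks \cite{AMMT}, where the HJB equation is that of a single agent. We do not know of a uniqueness theory on the Wasserstein space for the multi-domain problem described above.

The present work provides such a theory. The junction conditions at a measure $\mu$ consist of Ishii's two inequalities and of one tangential inequality, which is tested only along displacements that keep every agent on the hyperplanes where it lies. The tangential Hamiltonian is nonlocal: the planner decides to which side the agents on an interface are assigned, and this decision changes the dynamics of everybody (Remark \ref{remnonlocal}). We prove a comparison principle without continuity or growth assumptions on the sub and supersolutions (Theorem \ref{THMcont}). We prove uniqueness of the bilateral solution for lower semi-continuous final costs with possibly infinite values (Theorem \ref{THMbil}), which covers a prescribed final distribution. We also obtain the mean field limit with a rate (Theorem \ref{THMlimit}).

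The arguments of \cite{BW,GRZ,BC} proceed by induction on the dimension of the strata. No such induction is available here. The measures which charge the interfaces are dense, and a population flowing through an interface changes stratum at every instant. Moreover, normal controllability bounds the normal part of a gradient only on average over the agents. We therefore proceed differently. We first replace a trajectory of the population by finitely many randomly sampled paths. We then gather the agents into groups which share their normal coordinates with these paths, so that each group crosses an interface all at once. The errors are absorbed by slowing down the whole population. The essential point is that all the constants are independent of the number of groups (Proposition \ref{PROchain}). As a by-product, the finite dimensional value function is Lipschitz continuous for Lipschitz final costs, without the tangential controllability which is used in \cite{GRZ} to get Lipschitz regularity on the interfaces.

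Our interfaces are flat and fixed, and our dynamics and running costs are bounded. Normal controllability is required of every adjacent cell, as in \cite{BBC2}. Interfaces which can be crossed in only one direction, also considered in \cite{GRZ}, are not covered.

Section \ref{secmain} contains the setting and the statements, and Section \ref{secvf} the basic properties of the control problem. Sections \ref{secsuper} and \ref{secsub} relate the viscosity inequalities to optimality principles. The uniqueness results are proved in Section \ref{secproof}, and the mean field limit and a stability estimate in Section \ref{seclimit}. Three technical proofs are placed in the Appendix.

\section{Notations, setting and main results}\label{secmain}
\subsection{Notations}
Let $\Gamma_j=\{h_j=0\}$, $j=1,\dots,q$, be hyperplanes of $\R^d$, where $h_j(x)=n_j\cdot x-b_j$ and $|n_j|=1$. They may meet at any angle. The \emph{strata} $\M_k$, $k\in\I$, are the nonempty level sets of the map $x\mapsto(\operatorname{sgn}h_j(x))_j\in\{-1,0,1\}^q$. The open strata are called \emph{cells}. We denote by $k(x)$ the index of the stratum containing $x$, and we set
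\[
\I(x)=\{k: x\in\overline{\M_k}\},\qquad E(x)=\operatorname{span}\{n_j: h_j(x)=0\}.
\]
Both $\I(x)$ and the normal space $E(x)$ depend only on $k(x)$.

The space $\Pt$ of probability measures on $\R^d$ with finite second moment carries the Wasserstein distance $\dd_2$, and $\dd_1$ is the Wasserstein distance of order one. We write $\mathcal Q$ for the set of probability measures on $\R^d\times\I$, and $\dd$ for the optimal transport distance on $\mathcal Q$ with cost $\min\{1,|x-x'|+1_{k\neq k'}\}$. It metrizes weak convergence. The same symbol is used for measures on $\R^d$, with cost $\min\{1,|x-x'|\}$.

The set of agents $(\Om,\Pb)$ is $[0,1]$ with the Lebesgue measure, unless we refer to the \emph{finite case}, in which it is a finite set with positive weights. We put $\Lb=L^2(\Om;\R^d)$, with scalar product $\la\cdot,\cdot\ra$ and norm $\|\cdot\|$. The Euclidean norm is $|\cdot|$, and pointwise relations between random variables hold almost surely. We write $\law(X)$ for the law of $X$, and $X\sim X'$ if $\law(X)=\law(X')$. Following Lions (see \cite{GT}), a function $U(t,\mu)$ is identified with $U(t,X):=U(t,\law(X))$. Semi-continuity (lsc, usc) refers to $\dd_2$. In the finite case we simply consider functions on $\Lb$.

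Every subset of $[0,1]$ of positive measure carries random variables with any prescribed conditional law on a Polish space. This has the following consequence.
\begin{description}
\item[(R)] Let $X,P\in\Lb$ and $\e>0$. Let $(X',P',\xi')$ be a random triple with $(X',P')\sim(X,P)$ and $\xi'$ valued in a Polish space. Then there is $(X'',P'',\xi'')\sim(X',P',\xi')$ on $\Om$ with $k(X'')=k(X)$, $|X''-X|\leq\e$ and $|P''-P|\leq\e$.
\end{description}
Indeed, partition $\R^{2d}$ into countably many Borel sets $D$ of diameter at most $\e$, each contained in some $\M_k\times\R^d$. On $\{(X,P)\in D\}$, realize the law of the triple conditioned on $\{(X',P')\in D\}$.

We shall use Stegall's principle \cite{St}, \cite[Chapter 1]{CLSW}. If a lsc function on a closed bounded subset of a Hilbert space is bounded below and not identically $+\infty$, then it attains its minimum after the addition of a suitable linear form of arbitrarily small norm.

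\subsection{Assumptions}
Let $\As$ be a compact metric space. For each $k\in\I$ we are given continuous maps
\[
(f_k,\ell_k):\overline{\M_k}\times\mathcal Q\times\As\to\R^d\times\R .
\]
The variable $\nu\in\mathcal Q$ is the joint law of the positions of the agents and of the strata to which they are assigned. Thus the data may depend on the masses $\nu(\R^d\times\{k'\})$, or on an interaction kernel which jumps when one of the two agents crosses an interface. We assume that there are constants $L>0$ and $M\geq\delta>0$ such that the following hold.
\begin{description}
\item[(HF)] $|f_k|\leq M$ and $0\leq\ell_k\leq M$. For each $a\in\As$, the maps $f_k(\cdot,\cdot,a)$ and $\ell_k(\cdot,\cdot,a)$ are $L$-Lipschitz for the distance $|x-x'|+\dd(\nu,\nu')$.
\item[(HG)] The set $\{(f_k,\ell_k)(x,\nu,a):a\in\As\}$ is convex. If it contains $(w,z)$, it contains $(w,z')$ for all $z'\in[z,M]$.
\item[(HN)] If $\M_k$ is a cell, $x\in\overline{\M_k}$ and $\nu\in\mathcal Q$, then the orthogonal projection of $f_k(x,\nu,\As)$ onto $E(x)$ contains $\{w\in E(x):|w|\leq2\delta\}$.
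\end{description}
The second part of {\bf(HG)} is the usual augmentation of the dynamics. It is obtained by replacing $\As$ with $\As\times[0,1]$ and $\ell_k$ with $(1-r)\ell_k+rM$, which we do tacitly in the examples. Assumption {\bf(HN)} is void away from the interfaces. These three assumptions are in force throughout the paper. They are preserved by \emph{time reversal}, that is, by changing $f_k$ into $-f_k$.

The following uniform version of {\bf(HN)} is proved in the Appendix.

\begin{prpstn}\label{PROnc}
There is $r_0>0$ with the following property. Let $\Pi_x$ be the orthogonal projection onto the span of the $n_j$ for which $\Gamma_j$ meets $\overline B(x,r_0)$. If $\M_k$ is a cell, $y\in\overline{\M_k}\cap\overline B(x,r_0)$ and $\nu\in\mathcal Q$, then $\Pi_xf_k(y,\nu,\As)\supset\{w\in\im\Pi_x:|w|\leq\delta\}$.
\end{prpstn}

Note that $E(y)\subset\im\Pi_x$ whenever $|y-x|\leq r_0$. For the final cost we consider three cases.
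\begin{description}
\item[(H$\vp$1)] $\vp:\Pt\to\R$ is continuous.
\item[(H$\vp$2)] $\vp:\Pt\to(-\infty,+\infty]$ is lsc.
\item[(H$\vp$3)] $\vp:\Pt\to\R$ is Lipschitz continuous for $\dd_1$.
\end{description}

\subsection{Collective and tangential dynamics}
A \emph{labelling} of $X\in\Lb$ is a random index $K$ with $K\in\I(X)$. Given a labelling $K$ and a random control $a$, the velocity and the cost of the population are
\[
\mathbf g(X,K,a)=\big(f_K(X,\nu,a),\ \E\,\ell_K(X,\nu,a)\big)\in\Lb\times\R,\qquad \nu=\law(X,K).
\]
Let $\G_0(X)$ be the convex hull of all these pairs and $\G(X)$ its closure. The set $\G(X)$ is weakly compact, and its elements $(V,c)$ satisfy $|V|\leq M$ and $0\leq c\leq M$.

A \emph{trajectory} on $[t_0,t_1]$ is a pair $(X,c)$, with $X:[t_0,t_1]\to\Lb$ Lipschitz and $c$ measurable, such that
\[
(\dot X_s,c_s)\in\G(X_s)\quad\text{for a.e. }s.
\]
We always take the version of $X$ whose paths $s\mapsto X_s(\omega)$ are $M$-Lipschitz, and view it as a random continuous path. Given $T>0$, the value function is
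\begin{equation}\label{value}
v(t,\mu)=\inf\Big\{\vp(\law(X_T))+\int_t^Tc_s\,ds:\ (X,c)\text{ trajectory on }[t,T],\ \law(X_t)=\mu\Big\}.
\end{equation}
For $\Om=\{1,\dots,N\}$ with equal weights, the same formula with the initial condition $X_t=\mathbf x=(x_1,\dots,x_N)$ defines the $N$-agent value function $v^N(t,\mathbf x)$. In the finite case $\G=\G_0$ is usc with compact convex values. It is the usual convexification of the dynamics of all adjacent strata, so that $v^N$ is the value function of a multi-domain problem in $\R^{dN}$.

The \emph{tangent space} at $X\in\Lb$ is the closed subspace
\[
\T(X)=\{V\in\Lb: V\perp E(X)\ \text{a.s.}\}.
\]
Thus $Y\in X+\T(X)$ means that $Y(\omega)$ lies on every hyperplane which contains $X(\omega)$. In that case $\T(Y)\subset\T(X)$.

\subsection{Main results}
With $H_k(x,\nu,p)=\max_{a\in\As}\{-p\cdot f_k(x,\nu,a)-\ell_k(x,\nu,a)\}$, we define for $X,P\in\Lb$
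\begin{align*}
\Hc(X,P)&=\max_{(V,c)\in\G(X)}\{-\la P,V\ra-c\}=\sup_{K\text{ labelling of }X}\E\,H_K(X,\law(X,K),P),\\
\Hc_\Gamma(X,P)&=\max_{(V,c)\in\G(X),\ V\in\T(X)}\{-\la P,V\ra-c\}.
\end{align*}
We denote by $\Hc_*(\cdot,P)$ the lsc envelope of $\Hc(\cdot,P)$ on $\Lb$. The HJB equation with its junction conditions is the system
\begin{align}
-\partial_tU+\Hc(X,DU)&\geq0,\label{HJ1}\\
-\partial_tU+\Hc_*(X,DU)&\leq0,\label{HJ2}\\
-\partial_tU+\Hc_\Gamma(X,D_\Gamma U)&\leq0.\label{HJ3}
\end{align}
If $\law(X)$ does not charge the hyperplanes, the only labelling is $k(X)$ and $\T(X)=\Lb$. The Hamiltonian is then the average of the individual ones, as usual in mean field control.

Let $D^\pm U(t,X)\subset\R\times\Lb$ be the Fr\'echet super and subdifferential of $U$ at $(t,X)$. Let $D^\pm_\Gamma U(t,X)\subset\R\times\Lb$ be defined in the same way, with increments restricted to $\R\times\T(X)$. All these sets are empty where $U$ is infinite.

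\begin{dfntn}\label{DEFsol}
Let $U$ be defined on $(0,T]\times\Pt$. The inequalities below are required for all $(t,X)\in(0,T)\times\Lb$.
\begin{enumerate}
\item $U$ is a \emph{supersolution} if it is lsc, $U>-\infty$, and $-p+\Hc(X,P)\geq0$ for $(p,P)\in D^-U(t,X)$.
\item $U$ is a \emph{subsolution} if it is usc, $U<+\infty$, and
\[
-p+\Hc_*(X,P)\leq0\ \text{ on }D^+U(t,X),\qquad -p+\Hc_\Gamma(X,P)\leq0\ \text{ on }D_\Gamma^+U(t,X).
\]
\item $U$ is a \emph{bilateral subsolution} if it is lsc, $U>-\infty$, and these two inequalities hold on $D^-U(t,X)$ and on $D^-_\Gamma U(t,X)$ respectively.
\item A \emph{viscosity solution} is a supersolution and subsolution with $U(T,\cdot)=\vp$. A \emph{bilateral solution} is a supersolution and bilateral subsolution with
\begin{equation}\label{final}
U(T,\mu)=\liminf_{t\uparrow T,\ \mu'\to\mu}U(t,\mu')=\vp(\mu)\qquad\forall\mu\in\Pt .
\end{equation}
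\end{enumerate}
\end{dfntn}

The combination of Ishii's inequalities with a tangential one is modelled on \cite{BC,BCbook}.

\begin{thrm}\label{THMcont}
Assume {\bf(HF)}, {\bf(HG)}, {\bf(HN)}.
\begin{enumerate}[(i)]
\item If $U_1$ is a subsolution, $U_2$ is a supersolution and $U_1(T,\cdot)\leq U_2(T,\cdot)$, then $U_1\leq U_2$ on $(0,T]\times\Pt$.
\item Under {\bf(H$\vp$1)}, $v$ is continuous and is the unique viscosity solution of \eqref{HJ1}--\eqref{HJ3}.
\end{enumerate}
\end{thrm}

\begin{thrm}\label{THMbil}
Assume {\bf(HF)}, {\bf(HG)}, {\bf(HN)}, {\bf(H$\vp$2)}. Then $v$ is the unique bilateral solution of \eqref{HJ1}--\eqref{HJ3}.
\end{thrm}

For $m\in(0,1]$ we set $\chi_1(m)=m^{1/2}$, $\chi_2(m)=m^{1/2}\log(1+1/m)$, and $\chi_d(m)=m^{1/d}$ if $d\geq3$. We write $\mu_{\mathbf x}=\frac1N\sum_i\delta_{x_i}$.

\begin{thrm}\label{THMlimit}
Assume {\bf(HF)}, {\bf(HG)}, {\bf(HN)}, {\bf(H$\vp$3)}. For every $\varrho>0$ there is $C_\varrho$ such that, for all $N$, all $t\in[0,T]$ and all $\mathbf x$ with $\max_i|x_i|\leq\varrho$,
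\[
0\leq v^N(t,\mathbf x)-v(t,\mu_{\mathbf x})\leq C_\varrho\,\chi_d(1/N).
\]
For $d\geq3$ this rate cannot be improved under these assumptions. Moreover, $|v^N(t,\mathbf x)-v^N(t,\mathbf y)|\leq C\max_i|x_i-y_i|$ for all $\mathbf x,\mathbf y$, with $C$ independent of $N$.
\end{thrm}

In the next two remarks $d=1$, the interface is $\{0\}$, $\I=\{-,0,+\}$ and $f_k=a\in[-1,1]$.

\begin{rmrk}[The junction condition is nonlocal]\label{remnonlocal}
Let $\ell_\pm=\nu(\R\times\{\pm\})$ and $\ell_0=2$, so that an agent in a half-line pays the mass of that half-line. With $\mu=\law(X)$,
\[
\Hc_\Gamma(X,P)=\E\big[|P|1_{X\neq0}\big]-\min\big\{m^2+(1-m)^2:\ \mu((0,\infty))\leq m\leq\mu([0,\infty))\big\}.
\]
The mass on the interface is split between the two sides, in a proportion which depends on the whole population. The running cost is $1/2$ at $\delta_0$, whereas it is $1$ at $\delta_x$ for every $x\neq0$.
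\end{rmrk}

\begin{rmrk}[Neither \eqref{HJ2} nor \eqref{HJ3} can be dropped]
Let $\ell_\pm=1$, $\ell_0=0$ and $\vp=0$. Then $U=T-t$ satisfies \eqref{HJ1} and \eqref{HJ2}, but $v(t,\delta_0)=0$.

Next let $\ell_k=0$, $\vp(\delta_0)=0$ and $\vp=1$ elsewhere. Then $U(t,\mu)=\vp(\mu)$ satisfies \eqref{HJ1}, \eqref{final}, and \eqref{HJ3} in the bilateral sense, but $v(t,\delta_x)=0$ for $|x|\leq T-t$. The same happens with one agent. This is why our bilateral subsolutions are required to satisfy \eqref{HJ2}, whereas those of \cite{GRZ} satisfy only inequalities on each stratum.
\end{rmrk}

\section{Main properties of the control problem}\label{secvf}
\subsection{Compactness and dynamic programming}
The next two lemmas are proved in the Appendix.

\begin{lmm}\label{LEMH}
\begin{enumerate}[(i)]
\item If $(X_n,P_n)\to(X,P)$ in law and $\|P_n\|$ is bounded, then $\limsup\Hc(X_n,P_n)\leq\Hc(X,P)$. In particular $\Hc(X,P)$ depends only on $\law(X,P)$.
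\item Let $X,V\in\Lb$ be measurable for a $\sigma$-field $\mathcal F$. Then $(V,c)\in\G(X)$ if and only if $c\leq M$ and $-\la P,V\ra-c\leq\Hc(X,P)$ for all $\mathcal F$-measurable $P\in\Lb$.
\end{enumerate}
\end{lmm}

Hence the property of being a trajectory depends only on $c$ and on the law of the path $X$. By the gluing lemma for couplings, two trajectories can be concatenated whenever the final law of the first is the initial law of the second.

\begin{lmm}\label{LEMcomp}
Let $X^n:[t_0,t_1]\to\Lb$ be Lipschitz and $c^n$ measurable. Suppose that $\law(X^n_{t_0})$ converges in $\Pt$, and that for a.e. $s$
\[
(\dot X^n_s,c^n_s)\in\G(\tilde X^n_s)\quad\text{for some $\tilde X_s^n$ with }\|\tilde X^n_s-X^n_s\|\leq\e_n,
\]
where $\e_n\to0$. Let $\xi$ be a random vector. Then, along a subsequence, $(\xi,X^n)\to(\xi',X)$ in law and $c^n\to c$ weakly-$*$, where $(X,c)$ is a trajectory. Moreover $\law(X^n_s)\to\law(X_s)$ in $\Pt$, uniformly in $s$. In the finite case the same holds with $\xi'=\xi$ and $X^n\to X$ uniformly.
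\end{lmm}

The lemma applies to \emph{Euler polygons} with step tending to zero. These are the piecewise affine paths whose velocity and cost on each step form an element of $\G$ at the initial node of that step. So there are trajectories with any given initial law and, by time reversal, with any given final law.

\begin{prpstn}\label{PROdpp}
Assume {\bf(H$\vp$2)}. The infimum in \eqref{value} is attained. The function $v$ is lsc, takes values in $(-\infty,+\infty]$ and satisfies \eqref{final}. For every trajectory on $[t_0,t_1]\subset[0,T]$,
\begin{equation}\label{dpp}
v(t_0,X_{t_0})\leq v(t_1,X_{t_1})+\int_{t_0}^{t_1}c_s\,ds .
\end{equation}
\end{prpstn}
\begin{proof}
The dynamics is autonomous, so trajectories can be shifted in time and extended to a common interval. Attainment and lower semi-continuity then follow from Lemma \ref{LEMcomp}, and \eqref{dpp} follows by concatenation. Along a trajectory with $\law(X_T)=\mu$ we have $v(t,X_t)\leq\vp(\mu)+M(T-t)$. Together with lower semi-continuity, this gives \eqref{final}.
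\end{proof}

\subsection{Consequences of normal controllability}
The results of this subsection and of the next one also hold in the finite case.

\begin{lmm}\label{LEMnormal}
Let $Y,\zeta\in\Lb$, and let $B\subset\Om$ be a measurable set on which $|Y-\zeta|\leq r_0$. Let $w$ be a random vector with $w\in\im\Pi_\zeta$ and $|w|\leq\delta$ on $B$. Then there is $(V,c)\in\G_0(Y)$ with $\Pi_\zeta V=w$ on $B$ and $V\perp E(Y)$ outside $B$.
\end{lmm}
\begin{proof}
Take a labelling of $Y$ by cells. This fixes $\nu$. By Proposition \ref{PROnc} and measurable selection, the control can be chosen so that $\Pi_\zeta V=w$ on $B$ and $\Pi_YV=0$ outside $B$.
\end{proof}

The next lemma says that a nearby population can reproduce the normal part of a velocity exactly, provided that it slows down a little. It plays the role of the Lipschitz continuity of the tangential dynamics in \cite{RSZ,GRZ}, and rests on the same device of mixing with a normal velocity. We set $C_0=(1+3L+M)/\delta$.

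\begin{lmm}\label{LEMslow}
Let $Y,Z,\zeta\in\Lb$, $V\in\T(Z)$, $c\in\R$ and $(V',c')\in\G_0(Z)$. Let $\eta>0$ satisfy $\theta:=C_0\eta\leq1$. Assume that $|c-c'|\leq\eta$ and that, on a set $B$ with $\Pb(\Om\setminus B)\leq\eta$,
\[
k(Y)=k(Z),\qquad|Y-Z|\leq\eta,\qquad|V-V'|\leq\eta,\qquad|Y-\zeta|\leq r_0 .
\]
Then there is $(\tilde V,\tilde c)\in\G(Y)$ with $\tilde V\in\T(Y)$, $|\tilde c-(1-\theta)c|\leq2M\theta$, and
\[
\Pi_\zeta\tilde V=(1-\theta)\Pi_\zeta V,\qquad|\tilde V-(1-\theta)V|\leq2M\theta\qquad\text{on }B.
\]
\end{lmm}
\begin{proof}
Write $(V',c')=\sum_\alpha\lambda_\alpha\mathbf g(Z,K_\alpha,a_\alpha)$ as a finite convex combination. Let $K'_\alpha$ be equal to $K_\alpha$ on $B$, and to the index of a cell adjacent to $Y$ outside $B$. This is a labelling of $Y$, and $\dd(\law(Y,K'_\alpha),\law(Z,K_\alpha))\leq2\eta$. Let $a'_\alpha=a_\alpha$ on $B$. Outside $B$, use Proposition \ref{PROnc} to choose $a'_\alpha$ so that the velocity is orthogonal to $E(Y)$. By {\bf(HF)}, the pair $(V'',c'')=\sum_\alpha\lambda_\alpha\mathbf g(Y,K'_\alpha,a'_\alpha)$ satisfies
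\[
|V''-V|\leq(1+3L)\eta\leq\delta\theta\ \text{ on }B,\qquad|c''-c|\leq(1+3L+M)\eta=\delta\theta .
\]
Let $(V^\circ,c^\circ)$ be given by Lemma \ref{LEMnormal} for $w=\frac{1-\theta}{\theta}\Pi_\zeta(V-V'')$, and put
\[
(\tilde V,\tilde c)=(1-\theta)(V'',c'')+\theta(V^\circ,c^\circ).
\]
The identity and the two estimates follow, since $\delta\leq M$. Outside $B$ we have $\tilde V\perp E(Y)$ by construction. On $B$ the same is true because $E(Y)=E(Z)\subset\im\Pi_\zeta$ and $V\perp E(Z)$.
\end{proof}

\subsection{Dissipative functions}
The following notion allows us to treat the two kinds of subsolutions together.

\begin{dfntn}
Let $I$ be an open interval. A lsc function $W:I\times\Pt\to(-\infty,+\infty]$ (on $I\times\Lb$ in the finite case) is \emph{dissipative} if, for all $(t,X)\in I\times\Lb$,
\begin{align}
p+\Hc_*(X,-P)&\leq0\qquad\forall(p,P)\in D^-W(t,X),\label{D1}\\
p+\Hc_\Gamma(X,-P)&\leq0\qquad\forall(p,P)\in D_\Gamma^-W(t,X).\label{D2}
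\end{align}
\end{dfntn}

A usc function $U<+\infty$ is a subsolution exactly when $-U$ is dissipative on $(0,T)$. A lsc function $U>-\infty$ is a bilateral subsolution exactly when $(t,\mu)\mapsto U(-t,\mu)$ is dissipative on $(-T,0)$ for the reversed dynamics.

\begin{prpstn}\label{PROmono}
Let $W>-\infty$ be lsc. Assume that for every trajectory on $[t_0,t_1]\subset I$
\begin{equation}\label{mono}
W(t_1,X_{t_1})\leq W(t_0,X_{t_0})+\int_{t_0}^{t_1}c_s\,ds .
\end{equation}
Then $W$ is dissipative.
\end{prpstn}
\begin{proof}
Let $\Sc$ be either $\Lb$ or $X+\T(X)$, and let $(p,P)$ be a subgradient of $W|_{I\times\Sc}$ at $(t,X)$. We claim that $p+\gamma\leq0$ whenever $\gamma$ has the following property: for all small $h>0$ there are Euler polygons $(Y^n,c^n)$ on $[t,t+h]$, with step tending to zero, which start at $X$, stay in $\Sc$ and satisfy $\la P,\dot Y^n\ra-c^n\geq\gamma$.

Indeed, Lemma \ref{LEMcomp} with $\xi=(P,k(X))$ gives a trajectory $(Y,c)$ and a vector $P'$ such that $(Y_t,P')\sim(X,P)$ and
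\[
\la P',Y_{t+h}-Y_t\ra-\int_t^{t+h}c_s\,ds\geq\gamma h .
\]
If $\Sc=X+\T(X)$, then also $Y_{t+h}-Y_t\in\T(Y_t)$, because this is a closed condition on the path for each value of $k(X)$. Apply {\bf(R)} to $(Y_t,P',Y_{t+h})$ with $\e=h^2$; this is unnecessary in the finite case. We get $Y''\in\Sc$ with $Y''\sim Y_{t+h}$, $\|Y''-X\|=O(h)$ and $\la P,Y''-X\ra=\la P',Y_{t+h}-Y_t\ra+o(h)$. By \eqref{mono},
\[
\int_t^{t+h}c_s\,ds\geq W(t+h,Y'')-W(t,X)\geq ph+\gamma h+\int_t^{t+h}c_s\,ds-o(h),
\]
and the claim follows.

To get \eqref{D1}, choose at each node $Y$ an element of $\G(Y)$ which maximizes $\la P,V\ra-c$. Then every $\gamma<\Hc_*(X,-P)$ has the required property.

To get \eqref{D2}, let $(V,c)\in\G(X)$ with $V\in\T(X)$, and let $\eta>0$ be small. We can choose $(V',c')\in\G_0(X)$ with $|c-c'|\leq\eta$, a number $0<r\leq\min\{\eta,r_0\}$, and a set $B$ with $\Pb(\Om\setminus B)\leq\eta$, so that on $B$ we have $|V-V'|\leq\eta$ and $X$ is at distance more than $r$ from the hyperplanes which do not contain it. At any node $Y\in X+\T(X)$ with $|Y-X|\leq r$, Lemma \ref{LEMslow} applies with $Z=\zeta=X$. It provides $\tilde V\in\T(Y)\subset\T(X)$ and $\tilde c$ with $\|\tilde V-V\|+|\tilde c-c|\leq C\sqrt\eta$. For $Mh\leq r$ these choices define polygons in $X+\T(X)$. Hence $p+\la P,V\ra-c\leq C(1+\|P\|)\sqrt\eta$, and we let $\eta\to0$.
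\end{proof}

For $\tau>0$, let $J_\mu(\tau,\mu')$ be the infimum of $\int_0^\tau c_s\,ds$ over the trajectories on $[0,\tau]$ with initial law $\mu$ and final law $\mu'$. In the finite case, define $J_{\mathbf x}(\tau,Y)$ in the same way, with endpoints $\mathbf x$ and $Y$. As in Proposition \ref{PROdpp}, these functions are lsc, are attained when finite, and satisfy \eqref{mono}. Using also \eqref{dpp}, we obtain the following.

\begin{crllr}\label{CORJ}
The functions $J_\mu$ and $J_{\mathbf x}$ are dissipative on $(0,\infty)$. Under {\bf(H$\vp$2)}, $v$ is a bilateral subsolution.
\end{crllr}

\section{Supersolutions and super-optimality}\label{secsuper}
The supersolution inequality is handled by the classical method of proximal aiming (see \cite{CLSW}), with Lemma \ref{LEMcomp} in place of local compactness. Controllability plays no role here.

\begin{thrm}\label{THMsuper}
For a lsc function $U:(0,T]\times\Pt\to(-\infty,+\infty]$, the following are equivalent.
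\begin{enumerate}[(i)]
\item For every $(t,\mu)\in(0,T)\times\Pt$ there is a trajectory $(Y,c)$ on $[t,T]$ with $\law(Y_t)=\mu$ and $U(t,\mu)\geq U(s,Y_s)+\int_t^sc$ for all $s\in[t,T]$.
\item $U$ is a supersolution.
\end{enumerate}
\end{thrm}
\begin{proof}
(i) $\Rightarrow$ (ii). Let $(p,P)\in D^-U(t,X)$, and take $(Y,c)$ as in (i) for $\mu=\law(X)$. By the gluing lemma we may assume that there is $P'$ with $(Y_t,P')\sim(X,P)$. Using {\bf(R)} as in the previous proof, we get
\[
0\geq ph+\la P',Y_{t+h}-Y_t\ra+\int_t^{t+h}c_s\,ds-o(h)\geq h\Big(p-\sup_{s\in[t,t+h]}\Hc(Y_s,P')\Big)-o(h).
\]
Lemma \ref{LEMH}(i) gives $-p+\Hc(X,P)\geq0$.

(ii) $\Rightarrow$ (i). Fix $t_0<T$ and $X$ with $U(t_0,X)<+\infty$, since otherwise any trajectory will do. Set $Q_0=[t_0,T]\times\{Y:|Y-X|\leq MT\}$. The laws of these $Y$ form a relatively compact subset of $\Pt$. Hence there is $\sigma\in(0,t_0)$ such that $U$ is bounded below on the closed bounded set
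\[
Q=\{z\in(0,T]\times\Lb:\dist(z,Q_0)\leq\sigma\}.
\]
For large $\kappa$ put $U_\kappa(z)=\inf_{z'\in Q}\{U(z')+\kappa\|z-z'\|^2\}$, and choose $h\leq\kappa^{-2}$ such that $(T-t_0)/h$ is an integer. Below, $C$ does not depend on $\kappa$.

Let $z=(t,Y)\in Q_0$ satisfy $t\leq T-\kappa^{-1/4}$ and $U_\kappa(z)\leq U(t_0,X)+1$. By Stegall's principle there are $\pi\in\R\times\Lb$ with $\|\pi\|\leq h^2$, and a minimum point $z'=(t',Y')$ of $U+\kappa\|z-\cdot\|^2+\la\pi,\cdot\ra$ on $Q$. Then
\[
U(z')+\kappa\|z-z'\|^2\leq U_\kappa(z)+Ch^2,\qquad\|z-z'\|\leq C\kappa^{-1/2}.
\]
So $z'$ is interior to $Q$ with $t'<T$, and $(p,P):=2\kappa(z-z')-\pi$ belongs to $D^-U(z')$. By (ii) there is $(V,c)\in\G(Y')$ with $p+\la P,V\ra+c\leq0$. Using $z'$ as a competitor, we obtain
\[
U_\kappa(t+h,Y+hV)\leq U_\kappa(t,Y)-hc+C\kappa h^2 .
\]
We iterate this step from $(t_0,X)$ until the time exceeds $T-\kappa^{-1/4}$, and then continue up to $T$ with arbitrary Euler steps. At the nodes $s$ of the first part, the resulting polygon $(Y^\kappa,c^\kappa)$ satisfies
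\[
U_\kappa(s,Y^\kappa_s)+\int_{t_0}^sc^\kappa\leq U(t_0,X)+C/\kappa ,
\]
which also justifies the iteration. Up to an error $1/\kappa$, the first term is bounded below by a value of $U$ at distance at most $C\kappa^{-1/2}$ from $(s,Y_s^\kappa)$. Every time in $[t_0,T]$ is a limit of such nodes. Lemma \ref{LEMcomp} and the lower semi-continuity of $U$ now give (i).
\end{proof}

\section{Subsolutions and sub-optimality}\label{secsub}
This section contains the main part of the proof, which is the converse of Proposition \ref{PROmono}.

\begin{thrm}\label{THMsub}
Let $W$ be dissipative on $I$. Let $(X,c)$ be a trajectory on $[t_0,t_1]$, where $t_1\in I$ and $0<t_1-t_0\leq T$. If $s_n\in I$ and $(s_n,\mu_n)\to(t_0,\law(X_{t_0}))$, then
\[
W(t_1,X_{t_1})\leq\liminf_{n\to\infty}W(s_n,\mu_n)+\int_{t_0}^{t_1}c_s\,ds .
\]
In particular, $W$ satisfies \eqref{mono}.
\end{thrm}

The proof has five steps. In {\bf Step 1} we show how the minimum of $W$ over a moving box evolves. In {\bf Step 2} we derive two elementary moves, one from \eqref{D1} and one from \eqref{D2}. In {\bf Step 3} we combine them in order to follow finitely many paths, which may cross the interfaces infinitely often. These three steps are also valid in the finite case. In {\bf Step 4} we reduce a general trajectory to finitely many paths, and {\bf Step 5} concludes.

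\subsection*{Step 1 -- Moving boxes}
In Steps 1 and 2 we fix a dissipative $W$, a time $t_*\in I$, a measurable partition $\Om=\Om_0\cup\Om_1$, and a square integrable random variable $R$ with values in $\mathbb N$. The agents of $\Om_1$ will be steered, while those of $\Om_0$ will only be kept from going too far. Let $\zeta,Z\in\Lb$ take finitely many values, and let $\rho,r\geq0$ and $t\in I$, $t\geq t_*$. The \emph{box} $\B(t;\zeta,Z,\rho,r)$ is the set of $Y\in\Lb$ such that
\[
|\Pi_\zeta(Y-Z)|\leq\rho,\quad|\Pi^\perp_\zeta(Y-Z)|\leq r\quad\text{on }\Om_1,\qquad|Y|\leq R+M(t-t_*)\quad\text{on }\Om_0,
\]
where $\Pi_\zeta^\perp=\mathrm{Id}-\Pi_\zeta$. We denote by $w(t;\zeta,Z,\rho,r)$ the infimum of $W(t,\cdot)$ on this box. Every box $\B$ has the following property.
\begin{description}
\item[(K)] If $t_n\to t\in I$ and $\dist(Y_n,\B)\to0$, there is $Y\in\B$ with $W(t,Y)\leq\liminf W(t_n,Y_n)$.
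\end{description}
This is clear in the finite case. Otherwise, pass to a subsequence which realizes the lower limit, and let $\hat Y_n$ be the projection of $Y_n$ on $\B$. The variable $(1_{\Om_1},\zeta,Z,R)$ has countably many level sets, and on each of them $\hat Y_n$ lies in a fixed compact set. Along a further subsequence, the conditional laws of $\hat Y_n$ on all the non-null level sets converge. Realizing the limits on the same sets defines $Y\in\B$. The $\hat Y_n$ are dominated in $\Lb$, so $\law(Y_n)\to\law(Y)$ in $\Pt$, and {\bf(K)} follows. In particular the infimum defining $w$ is attained.

Consider now boxes $\B_s=\B(s;\zeta,Z_s,\rho_s,r_s)$ for $s\in[t_0,t_1]\subset I$, where $Z_s$, $\rho_s$ and $r_s$ are affine in $s$. Put
\[
\psi(s,y)=
\begin{cases}
(|\Pi_\zeta(y-Z_s)|-\rho_s)_+^2+(|\Pi_\zeta^\perp(y-Z_s)|-r_s)_+^2&\text{on }\Om_1,\\
(|y|-R-M(s-t_*))_+^2&\text{on }\Om_0 .
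\end{cases}
\]
The gradient of $\psi$ in $(s,y)$ is Lipschitz, uniformly in $\omega$. Therefore $\Psi(s,Y):=\E\,\psi(s,Y)=\dist(Y,\B_s)^2$ is of class $C^1$.

\begin{lmm}\label{LEMbox}
Let $\Sc$ be a closed affine subspace of $\Lb$ containing all the $\B_s$, and let $\gamma\in\R$, $\sigma>0$. Assume the following. Whenever $(p,P)$ is a subgradient of $W|_{I\times\Sc}$ at a point $(t,Y)$, $s\in[t_0,t_1]$, and the set $F=\Om_1\cap\{\psi(s,Y)\geq\sigma^2\}$ satisfies $\Pb(F)\leq\sigma$, there is $V$ with $|V|\leq M$ and
\begin{equation}\label{barrier}
p+\la P,V\ra\leq\gamma,\qquad\partial_s\psi(s,Y)+D_y\psi(s,Y)\cdot V\leq0\ \text{ on }\Om_1\setminus F .
\end{equation}
Then $\min_{\B_{t_1}}W(t_1,\cdot)\leq\min_{\B_{t_0}}W(t_0,\cdot)+\gamma(t_1-t_0)$.
\end{lmm}
\begin{proof}
We may assume that the right-hand side is finite. For $V$ as in the statement, $\partial_s\psi+D_y\psi\cdot V$ is also nonpositive on $\Om_0$. On $F$ it is at most $C\sqrt\psi\leq C\psi/\sigma$, where $C$ depends only on $M$ and on the boxes. With $\Lambda=C/\sigma$ we get
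\begin{equation}\label{gron}
\partial_s\Psi+\la D\Psi,V\ra\leq\Lambda\Psi .
\end{equation}
By {\bf(K)} there is $\beta\in(0,\sigma^3]$ such that $t\in I$ and $W(t,Y)$ is bounded below on the closed bounded set
\[
Q=\{(s,t,Y)\in[t_0,t_1]\times\R\times\Sc:\ |t-s|^2+\Psi(s,Y)\leq\beta\}.
\]
On $Q$ we have $\Pb(F)\leq\sigma$ by Markov's inequality. Fix $\gamma'>\gamma$. After the addition of a linear form of norm at most $1/\kappa$, the function
\[
W(t,Y)-\gamma's+\kappa|t-s|^2+\kappa e^{-\Lambda s}\Psi(s,Y)
\]
has a minimum point $(s,t,Y)$ on $Q$. Comparing with the points of $\{t_0\}\times\{t_0\}\times\B_{t_0}$, we find
\begin{equation}\label{pen}
W(t,Y)-\gamma's\leq\min_{\B_{t_0}}W(t_0,\cdot)-\gamma't_0+O(1/\kappa),\qquad|t-s|^2+\Psi(s,Y)=O(1/\kappa).
\end{equation}
For large $\kappa$ the constraint involving $\beta$ is thus inactive, and $W|_{I\times\Sc}$ has at $(t,Y)$ a subgradient
\[
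p=-2\kappa(t-s)+O(1/\kappa),\qquad P=-\kappa e^{-\Lambda s}D\Psi(s,Y)+O(1/\kappa).
\]
Suppose that $s<t_1$. The right derivative in $s$ is then nonnegative, that is,
\[
p\geq\gamma'-\kappa e^{-\Lambda s}(\partial_s\Psi-\Lambda\Psi)-O(1/\kappa).
\]
With \eqref{barrier} and \eqref{gron}, this gives $\gamma\geq p+\la P,V\ra\geq\gamma'-O(1/\kappa)$, which is false for large $\kappa$. Hence $s=t_1$. We let $\kappa\to\infty$ in \eqref{pen}, using {\bf(K)}, and then $\gamma'\to\gamma$.
\end{proof}

\subsection*{Step 2 -- Synchronizing and sliding}
In the next two lemmas, all the times which appear are assumed to belong to $I\cap[t_*,\infty)$. The first lemma gives to the agents of $\Om_1$ exactly the normal coordinates of $Z$.

\begin{lmm}\label{LEMsync}
If $|Z-\zeta|+\rho+r+M\rho/\delta\leq r_0/2$, then
\[
w(t+\rho/\delta;\zeta,Z,0,r+M\rho/\delta)\leq w(t;\zeta,Z,\rho,r)+M\rho/\delta .
\]
\end{lmm}
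\begin{proof}
We apply Lemma \ref{LEMbox} on $[t,t+\rho/\delta]$ with
\[
Z_s=Z,\quad\rho_s=\rho-\delta(s-t),\quad r_s=r+M(s-t),\quad\Sc=\Lb,\quad\gamma=M,\quad\sigma=r_0/4 .
\]
Let $Y$, $s$, $(p,P)$ be as in that lemma. On $\Om_1\setminus F$ we have $|Y-\zeta|\leq3r_0/4$. Let $u=-\delta\,\Pi_\zeta(Y-Z)/|\Pi_\zeta(Y-Z)|$, with $u=0$ where the denominator vanishes. Choose $Y_n\to Y$, in $\Lb$ and almost surely, such that $\Hc(Y_n,-P)\to\Hc_*(Y,-P)$. Lemma \ref{LEMnormal} gives $(V_n,c_n)\in\G(Y_n)$ with $\Pi_\zeta V_n=u$ on $\{|Y_n-\zeta|\leq r_0\}$.

A weak cluster point $V$ of $(V_n)$ satisfies $|V|\leq M$, and $\Pi_\zeta V=u$ on $\Om_1\setminus F$. This is enough for the second inequality in \eqref{barrier}. The first one follows from \eqref{D1}, because $\Hc(Y_n,-P)\geq\la P,V_n\ra-M$.
\end{proof}

The second lemma moves a synchronized box along the strata. We measure how far a pair $(V,c)$ is from being admissible at $Z$ by its \emph{defect}
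\[
\df(Z,V,c)=\inf\{\|V-V'\|_\infty+|c-c'|:\ (V',c')\in\G_0(Z)\}.
\]

\begin{lmm}\label{LEMslide}
Let $V\in\T(Z)$ take finitely many values, with $|V|\leq M$ and $\df(Z,V,c)\leq e$. Let $r,h>0$ satisfy
\[
\Pb(\Om_0)\leq r,\qquad4Mh\leq r,\qquad|Z-\zeta|+4r\leq r_0,\qquad\theta:=C_0(e+4r)\leq1/2 ,
\]
and assume that $k(Z+uV)=k(Z)$ for all $u\in[0,h]$. Then
\[
w\Big(t+\frac h{1-\theta};\zeta,Z+hV,0,r+4M\theta h\Big)\leq w(t;\zeta,Z,0,r)+ch+4M\theta h .
\]
\end{lmm}
\begin{proof}
We apply Lemma \ref{LEMbox} on $[t,t+h/(1-\theta)]$ with
\[
Z_s=Z+(1-\theta)(s-t)V,\quad\rho_s=0,\quad r_s=r+2M\theta(s-t),\quad\gamma=(1-\theta)c+2M\theta,
\]
and $\Sc=\{Y:\ Y-Z\perp E(Z)\text{ on }\Om_1\}$. This space contains the boxes, since $E(Z)\subset\im\Pi_\zeta$ and $V\in\T(Z)$. There are finitely many segments $[Z(\omega),Z(\omega)+hV(\omega)]$, and each lies in one stratum. We choose $\sigma\in(0,r]$ smaller than the distance from each of them to the hyperplanes which do not contain it.

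Let $Y$, $s$, $(p,P)$ be as in Lemma \ref{LEMbox}, and put $B=\Om_1\setminus F$. Then $\Pb(\Om\setminus B)\leq2r$. On $B$ we have $|Y-Z|\leq Mh+r_s+\sigma\leq3r$, hence $|Y-\zeta|\leq r_0$. We check that $k(Y)=k(Z)$ on $B$.
\begin{itemize}
\item If $\Gamma_j$ contains $Z$, it contains $Y$, because $Y\in\Sc$.
\item If $\Gamma_j$ misses $\overline B(\zeta,r_0)$, then $h_j(Y)$ and $h_j(Z)$ have the same sign.
\item In the remaining case $n_j\in\im\Pi_\zeta$. So $|h_j(Y)-h_j(Z_s)|<\sigma<|h_j(Z_s)|$, and the signs agree again.
\end{itemize}
Lemma \ref{LEMslow} therefore applies with $\eta=e+4r$, and gives a pair $(\tilde V,\tilde c)$. Since $Y+\T(Y)\subset\Sc$, we may use \eqref{D2}, which yields $p+\la P,\tilde V\ra\leq\tilde c\leq\gamma$. On $B$ we have $\Pi_\zeta\tilde V=\Pi_\zeta\dot Z_s$ and $|\tilde V-\dot Z_s|\leq\dot r_s$. Thus \eqref{barrier} holds for $\tilde V$. The conclusion follows because $h/(1-\theta)\leq2h$.
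\end{proof}

The number $\sigma$ depends on $Z$ and $V$, but it does not appear in the conclusion. This is what makes the next result uniform.

\subsection*{Step 3 -- Following finitely many paths}

\begin{prpstn}\label{PROchain}
There are $\e_0>0$ and $C_1\geq1$, depending only on $M,L,\delta,r_0,T$, with the following property. Let $0<\e\leq\e_0$ and $\tau\leq T$. Let $Z:[0,\tau]\to\Lb$ have finitely many distinct paths, all $M$-Lipschitz, and let $c:[0,\tau]\to[0,M]$ be measurable. Assume that
\[
\df(Z_s,\dot Z_s,c_s)\leq e(s)\ \text{ for a.e. }s,\qquad\int_0^\tau e(s)\,ds\leq\e .
\]
Let $Y\in\Lb$ satisfy $|Y-Z_0|\leq\e$ on a set $\Om_1$ whose complement $\Om_0$ has probability at most $\e$. Let $W$ be dissipative on $I\supset[t,t+\tau+C_1\e]$. Then there are $t'\geq t$ and $Y'\in\Lb$ such that
\[
|t'-t-\tau|\leq C_1\e,\qquad|Y'-Z_\tau|\leq C_1\e\ \text{ on }\Om_1,\qquad|Y'|\leq|Y|+C_1\ \text{ on }\Om_0,
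\]
\[
W(t',Y')\leq W(t,Y)+\int_0^\tau c_s\,ds+C_1\e .
\]
\end{prpstn}
\begin{proof}
It suffices to treat the case $M\tau\leq r_0/4$. The general case follows by applying this one at most $\lceil4MT/r_0\rceil$ times, with $\e$ multiplied by a fixed constant each time. Below, $C$ depends only on $M,L,\delta,r_0,T$.

We take $t_*=t$, $R=\lceil|Y|\rceil$ and $\zeta=Z_0$, so that $|Z_s-\zeta|\leq r_0/4$. We abbreviate $w(t';\zeta,X,0,r)$ to $w(t',X,r)$, and set $C_2=1+M/\delta$. Since $Y\in\B(t;\zeta,Z_0,\e,\e)$, Lemma \ref{LEMsync} gives, for $\e_0$ small,
\begin{equation}\label{start}
w(t+\e/\delta,Z_0,C_2\e)\leq W(t,Y)+C_2\e .
\end{equation}
If $X$ takes finitely many values and $\|X-Z_s\|_\infty\leq\rho$, then $\B(t';\zeta,X,0,r)\subset\B(t';\zeta,Z_s,\rho,r+\rho)$. So the same lemma allows a \emph{jump} of size $\rho$ from $X$ to $Z_s$:
\begin{equation}\label{jump}
w(t'+\rho/\delta,Z_s,r+C_2\rho)\leq w(t',X,r)+C_2\rho\qquad\text{if }r+(1+C_2)\rho\leq r_0/4 .
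\end{equation}

The derivative of a Lipschitz function vanishes a.e. on its zero set. Applying this to the finitely many functions $s\mapsto h_j(Z_s(\omega))$, we see that $\dot Z_s\in\T(Z_s)$ for a.e. $s$. Let $S$ be the set of Lebesgue points $s\in(0,\tau)$ of $e$ and $c$ at which $\dot Z_s$ exists, belongs to $\T(Z_s)$, and satisfies $\df(Z_s,\dot Z_s,c_s)\leq e(s)\leq1/(4C_0)$. The complement of $S$ has measure at most $4C_0\e$. For $s\in S$ and all small $h>0$ we have
\begin{gather*}
4Mh\leq\e,\qquad k(Z_s+u\dot Z_s)=k(Z_s)\ \text{ for }u\in[0,h],\qquad\|Z_{s+h}-Z_s-h\dot Z_s\|_\infty\leq\e h,\\
hc_s\leq\int_s^{s+h}c+\e h,\qquad he(s)\leq\int_s^{s+h}e+\e h .
\end{gather*}
The first line uses the fact that there are finitely many paths. By Vitali's covering theorem, there are finitely many disjoint intervals $[s_i,s_i+h_i]\subset[0,\tau]$ of this kind, with $s_1<\dots<s_n$ and $\tau-\sum h_i\leq(4C_0+1)\e$.

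Put $s_{n+1}=\tau$. Starting from \eqref{start}, we jump from $Z_0$ to $Z_{s_1}$. Then, for $i=1,\dots,n$, we slide from $Z_{s_i}$ to $Z_{s_i}+h_i\dot Z_{s_i}$ by Lemma \ref{LEMslide}, and jump from there to $Z_{s_{i+1}}$. The sizes $\rho_0,\dots,\rho_n$ of the jumps satisfy
\[
\sum\rho_i\leq M\Big(\tau-\sum h_i\Big)+\e\tau\leq C\e .
\]
The radii of the boxes centred at the $Z_{s_i}$ are defined by
\[
r_1=C_2(\e+\rho_0),\qquad r_{i+1}=r_i+4M\theta_ih_i+C_2\rho_i,\qquad\theta_i=C_0(e(s_i)+4r_i).
\]
Since $\sum h_ie(s_i)\leq C\e$, the discrete Gronwall lemma gives $\e\leq r_i\leq C\e$ for $1\leq i\leq n+1$. Hence $\theta_i\leq1/4+C\e$ and $\sum\theta_ih_i\leq C\e$. If $\e_0$ is small, all the conditions required in Lemma \ref{LEMslide} and in \eqref{jump} are therefore satisfied. The final time is
\[
t'=t+\frac{\e+\sum\rho_i}{\delta}+\sum\frac{h_i}{1-\theta_i},
\]
so that $|t'-t-\tau|\leq C\e$. Adding up the inequalities, we obtain
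\[
w(t',Z_\tau,r_{n+1})\leq W(t,Y)+\sum h_ic_{s_i}+C\e\leq W(t,Y)+\int_0^\tau c_s\,ds+C\e .
\]
We take for $Y'$ a minimum point of $W(t',\cdot)$ in the last box.
\end{proof}

\subsection*{Step 4 -- Sampling}
Averaging the paths of several agents would destroy their position relative to the interfaces. We pick one representative in each group instead.

\begin{lmm}\label{LEMsample}
Let $(X,c)$ be a trajectory on $[0,\tau]$, $\tau\leq T$, and let $\varrho>0$. Let $D_1,\dots,D_N$ be a partition of $\Om=[0,1]$ with $0<m_i:=\Pb(D_i)\leq m\leq 1$. Then there are $\omega_i\in D_i$ such that the path $Z_s=(X_s(\omega_i))_i$, on the finite space with weights $m_i$, satisfies
\[
\int_0^\tau\df(Z_s,\dot Z_s,c_s)\,ds+\dd(\law(Z_\tau),\law(X_\tau))\leq C_\varrho\,\chi_d(m)+C_3\,\Pb(|X_0|>\varrho).
\]
Here $C_3=1+2LT$, and $C_\varrho$ depends only on $\varrho,d,|\I|,M,L,T$.
\end{lmm}
\begin{proof}
Draw the $\omega_i$ independently, with laws $\Pb(\cdot\,|D_i)$, and denote by $\mathbf E$ the corresponding expectation. We show that the bound holds on average.

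Let $K$ be any random index. Put $\nu=\law(X_s,K)$ and $\hat\nu=\sum_im_i\delta_{(X_s,K)(\omega_i)}$. For every Borel set $D$, the variable $\hat\nu(D)$ has mean $\nu(D)$ and variance at most $m\,\nu(D)$. We use the multiscale coupling of \cite{DSS,FG}. Fix a cube containing $\overline B(0,\varrho+MT)$, and let $\mathcal D_l$ be the family of products of its dyadic subcubes of generation $l$ with points of $\I$. Match as much mass as possible inside the sets of $\mathcal D_n$, then inside those of $\mathcal D_{n-1}$, and so on. This gives
\[
\dd(\hat\nu,\nu)\leq\Pb(|X_0|>\varrho)+C_\varrho\Big(2^{-n}+\sum_{l=0}^n2^{-l}\sum_{D\in\mathcal D_l}|\hat\nu(D)-\nu(D)|\Big).
\]
By the Cauchy-Schwarz inequality, the inner sum has expectation at most $(m|\I|2^{ld})^{1/2}$. Choosing $2^{-n}$ comparable to $m^{1/\max\{d,2\}}$, we get
\begin{equation}\label{emp}
\mathbf E\,\dd(\hat\nu,\nu)\leq\beta:=\Pb(|X_0|>\varrho)+C_\varrho\,\chi_d(m).
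\end{equation}
For constant $K$ and $s=\tau$, this bounds the second term of the statement.

The defect on the finite space is Lipschitz on each product of strata, hence Borel. Fix a time $s$ at which $(\dot X_s,c_s)\in\G(X_s)$ and $\dot X_s(\omega)$ is the derivative of the path for a.e. $\omega$. Almost every $s$ has these properties. Given $\eta>0$, choose
\[
(V',c')=\sum_\alpha\lambda_\alpha\mathbf g(X_s,K_\alpha,a_\alpha)\quad\text{with}\quad\|V'-\dot X_s\|+|c'-c_s|\leq\eta .
\]
We compare $(\dot Z_s,c_s)$ with the element of $\G_0(Z_s)$ built from the weights $\lambda_\alpha$, the labels $K_\alpha(\omega_i)$ and the controls $a_\alpha(\omega_i)$. There are three errors.
\begin{itemize}
\item The quantity $\max_i|V'-\dot X_s|(\omega_i)+|c'-c_s|$ has expectation at most $\eta\sum_im_i^{-1/2}$.
\item In $f$ and $\ell$, each $\nu_\alpha=\law(X_s,K_\alpha)$ is replaced by $\hat\nu_\alpha$. By \eqref{emp}, this contributes at most $2L\beta$ on average.
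\item Each mean $\E\,\ell_{K_\alpha}(X_s,\nu_\alpha,a_\alpha)$ is replaced by the weighted sample mean, which is unbiased and has variance at most $M^2m$.
\end{itemize}
Letting $\eta\to0$, we obtain $\mathbf E\,\df(Z_s,\dot Z_s,c_s)\leq2L\beta+M\sqrt m$. We conclude by Fubini's theorem.
\end{proof}

The path $Z$ can also be viewed on $[0,1]$, by setting $Z_s=X_s(\omega_i)$ on $D_i$. This does not increase its defect.

\subsection*{Step 5 -- General trajectories}

\begin{prpstn}\label{PROtrack}
Let $(X,c)$ be a trajectory on $[0,\tau]$, $\tau\leq T$, and let $\e>0$. There is $\eta>0$ with the following property. If $W$ is dissipative on $I\supset[t,t+\tau+\e]$ and $\dd_2(\mu,\law(X_0))\leq\eta$, then there are $t'\geq t$ and $\mu'\in\Pt$ with
\[
|t'-t-\tau|\leq\e,\qquad\dd_2(\mu',\law(X_\tau))\leq\e,\qquad W(t',\mu')\leq W(t,\mu)+\int_0^\tau c_s\,ds+\e .
\]
\end{prpstn}
\begin{proof}
Choose $\e'\in(0,\e_0]$ such that $C_1\e'\leq\e/4$, and such that $\|(|X_0|+|X_\tau|+C_1)1_D\|\leq\e/4$ whenever $\Pb(D)\leq\e'$. Then choose $\varrho$ with $C_3\Pb(|X_0|>\varrho)\leq\e'/2$. Take a finite partition of $\Om$ with $C_\varrho\chi_d(m)\leq\e'/2$, for which $\{|X_0|\leq\varrho\}$ is a union of groups on which $X_0$ and $X_\tau$ oscillate by at most $\e'/2$ (null groups are discarded). Lemma \ref{LEMsample} gives a path $Z$ whose integrated defect is at most $\e'$.

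By {\bf(R)} applied to an optimal coupling, there is $Y$ with law $\mu$ and $\|Y-X_0\|\leq2\eta$. Put $\Om_1=\{|X_0|\leq\varrho,\ |Y-X_0|\leq\e'/2\}$. Then $|Y-Z_0|\leq\e'$ on $\Om_1$. If $\eta\leq\e/8$ is small enough in terms of $\e'$, we also have $\Pb(\Om_0)\leq\e'$. Proposition \ref{PROchain}, applied with $\e'$, provides $t'$ and $Y'$. We have
\[
\|Y'-X_\tau\|\leq C_1\e'+\e'/2+\big\|(|Y|+C_1+|X_\tau|)1_{\Om_0}\big\|\leq\e ,
\]
and we take $\mu'=\law(Y')$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMsub}]
For small $\e$ and large $n$, Proposition \ref{PROtrack} applies with $\tau=t_1-t_0$ and $(t,\mu)=(s_n,\mu_n)$. We let $n\to\infty$ along a subsequence realizing the lower limit, and $\e\to0$ slowly enough. The resulting points $(t',\mu')$ converge to $(t_1,\law(X_{t_1}))$, and we conclude by the lower semi-continuity of $W$. Inequality \eqref{mono} follows by taking constant sequences, after subdividing $[t_0,t_1]$ if it is longer than $T$.
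\end{proof}

\section{Proof of the uniqueness results}\label{secproof}

\begin{proof}[Proof of Theorem \ref{THMcont}]
(i) Let $t<T$ and $\mu\in\Pt$, and let $(X,c)$ be the trajectory given by Theorem \ref{THMsuper} for $U_2$. Theorem \ref{THMsub} applied to $-U_1$ gives $U_1(t,\mu)\leq U_1(s,X_s)+\int_t^sc$ for $t<s<T$. We let $s\to T$. Since $U_1$ is usc,
\[
U_1(t,\mu)\leq U_1(T,X_T)+\int_t^Tc\leq U_2(T,X_T)+\int_t^Tc\leq U_2(t,\mu).
\]

(ii) The function $v$ is finite and lsc. We show that it is usc at every $(t,\mu)$. For $t=T$ this follows from the bounds in {\bf(HF)}. For $t<T$, let $(X,c)$ be optimal at $(t,\mu)$. Let $\e>0$, and let $\eta$ be given by Proposition \ref{PROtrack} for this trajectory. Consider $(t_1,\mu_1)$ with $|t_1-t|\leq\e$ and $\dd_2(\mu_1,\mu)\leq\eta/2$. Following any trajectory from $\mu_1$ for the time $\sigma=\min\{\e,\eta/(2M)\}$, we reach a law $\mu_2$ with
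\[
J_{\mu_1}(\sigma,\mu_2)\leq M\e,\qquad\dd_2(\mu_2,\mu)\leq\eta .
\]
By Corollary \ref{CORJ}, Proposition \ref{PROtrack} applies to $W=J_{\mu_1}$ at $(\sigma,\mu_2)$. It yields a trajectory from $\mu_1$ whose duration is within $3\e$ of $T-t_1$, whose final law is within $\e$ of $\law(X_T)$, and whose running cost is at most $\int_t^Tc+(M+1)\e$. We cut or extend it to the duration $T-t_1$, and obtain
\[
v(t_1,\mu_1)\leq\int_t^Tc+(4M+1)\e+\sup\{\vp(\mu'):\dd_2(\mu',\law(X_T))\leq(3M+1)\e\}.
\]
The right-hand side tends to $v(t,\mu)$ as $\e\to0$, so $v$ is continuous.

By \eqref{dpp} and Proposition \ref{PROmono}, $-v$ is dissipative, that is, $v$ is a subsolution. Optimal trajectories satisfy condition (i) of Theorem \ref{THMsuper}, so $v$ is a supersolution. Uniqueness follows from the comparison principle.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMbil}]
By Proposition \ref{PROdpp}, Corollary \ref{CORJ} and Theorem \ref{THMsuper}, $v$ is a bilateral solution. Let $U$ be another one. Theorem \ref{THMsuper} gives $U\geq v$.

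Conversely, let $(X,c)$ be a trajectory on $[t,T]$, with $0<t<T$. By \eqref{final} there are $t_n\uparrow T$ and $\mu_n\to\law(X_T)$ with $U(t_n,\mu_n)\to\vp(\law(X_T))$. We apply Theorem \ref{THMsub} for the reversed dynamics, to the function $U(-s,\cdot)$ and to the trajectory $(X_{-s},c_{-s})$ on $[-T,-t]$. It gives
\[
U(t,X_t)\leq\vp(\law(X_T))+\int_t^Tc_s\,ds .
\]
Hence $U\leq v$.
\end{proof}

\section{Mean field limit and stability}\label{seclimit}
In this section we assume {\bf(H$\vp$3)}. The constant $C$ depends only on $M,L,\delta,r_0,T$ and on the Lipschitz constant of $\vp$. By {\bf(HF)},
\begin{equation}\label{trivial}
|v(t,\mu)-\vp(\mu)|\leq C,\qquad|v^N(t,\mathbf x)-\vp(\mu_{\mathbf x})|\leq C .
\end{equation}
Proposition \ref{PROchain} gives the following substitute for Filippov's approximation theorem on multi-domains, with constants independent of $N$.

\begin{lmm}\label{LEMfil}
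Let $Z=(Z^1,\dots,Z^N)$ consist of $M$-Lipschitz paths on $[t,T]$, and let $c:[t,T]\to[0,M]$ be measurable. Let $0<\e\leq\e_0$. If $\int_t^T\df(Z_s,\dot Z_s,c_s)\,ds\leq\e$ and $\max_i|x_i-Z^i_t|\leq\e/2$, then
\[
v^N(t,\mathbf x)\leq\vp(\law(Z_T))+\int_t^Tc_s\,ds+C\e .
\]
\end{lmm}
\begin{proof}
Follow any $N$-agent trajectory from $\mathbf x$ for the time $\sigma=\e/(2M)$. It reaches a point $Y$ with $|Y-Z_t|\leq\e$ and $J_{\mathbf x}(\sigma,Y)\leq\e$. Apply Proposition \ref{PROchain} in the finite case to $W=J_{\mathbf x}$, with $\Om_0=\emptyset$. We get a trajectory from $\mathbf x$ whose duration is within $C\e$ of $T-t$, whose endpoint is within $C\e$ of $Z_T$ for each agent, and whose running cost is at most $\int_t^Tc+C\e$. It remains to cut or extend it to the duration $T-t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THMlimit}]
Dividing $[0,1]$ into $N$ equal intervals turns every $N$-agent trajectory into a trajectory of the continuum with the same cost. Thus $v(t,\mu_{\mathbf x})\leq v^N(t,\mathbf x)$.

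Let $(X,c)$ be optimal for $v(t,\mu_{\mathbf x})$. Partition $\Om$ into sets $D_i$ of measure $1/N$ on which $X_t=x_i$. Lemma \ref{LEMsample} gives a path $Z$ with $Z_t=\mathbf x$, whose integrated defect is at most $C_\varrho\chi_d(1/N)$. The same bound holds for $\dd(\law(Z_T),\law(X_T))$, and $\dd$ is equivalent to $\dd_1$ on measures supported in $\overline B(0,\varrho+MT)$. The upper bound follows from Lemma \ref{LEMfil} if $C_\varrho\chi_d(1/N)\leq\e_0$, and from \eqref{trivial} otherwise.

To see that the rate is optimal for $d\geq3$, take $f_k=a\in\overline B(0,M)$, $\ell_k=0$ and $\vp=\dd_1(\cdot,\bar\mu)$, where $\bar\mu$ is uniform on $B(0,MT)$. Then $v(0,\delta_0)=0$. For a small constant $c_0>0$, any $N$ balls of radius $c_0N^{-1/d}$ carry at most half of the mass of $\bar\mu$. Hence $v^N(0,\mathbf 0)\geq c_0N^{-1/d}/2$.

Finally, suppose that $\e:=2\max_i|x_i-y_i|\in(0,\e_0]$. Lemma \ref{LEMfil}, applied to an optimal trajectory from $\mathbf y$, gives $v^N(t,\mathbf x)\leq v^N(t,\mathbf y)+C\e$. The global Lipschitz estimate follows by subdividing the segment $[\mathbf x,\mathbf y]$.
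\end{proof}

\begin{crllr}
Let $(\tilde f_k,\tilde\ell_k)$ satisfy {\bf(HF)}, {\bf(HG)}, {\bf(HN)} with the same hyperplanes, control set and constants as $(f_k,\ell_k)$. Let $\tilde v$ be the corresponding value function, with the same final cost satisfying {\bf(H$\vp$3)}. If $|f_k-\tilde f_k|+|\ell_k-\tilde\ell_k|\leq\e$ for all $k$, then $|v-\tilde v|\leq C\e$ on $[0,T]\times\Pt$.
\end{crllr}
\begin{proof}
An $N$-agent trajectory of one system has defect at most $2\e$ for the other one. Lemma \ref{LEMfil} and \eqref{trivial} give $|v^N-\tilde v^N|\leq C\e$ for all $N$. Repeating the atoms of an empirical measure and using Theorem \ref{THMlimit}, we get the estimate at every empirical measure. These are dense in $\Pt$, and $v$, $\tilde v$ are continuous.
\end{proof}

\appendix
\section{Appendix}

\begin{proof}[Proof of Proposition \ref{PROnc}]
Given $x$, $y$ and $k$, consider the system of affine equalities and inequalities
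\[
z\in\overline{\M_k},\qquad h_j(z)=0\ \text{ for all $j$ such that }\Gamma_j\cap\overline B(x,r_0)\neq\emptyset .
\]
It belongs to a finite list of systems which does not depend on $r_0$, and $y$ violates it by at most $2r_0$. For an infeasible system the infimum of the violation is positive, since a linear program with finite value attains it. So the system is feasible if $r_0$ is small. By Hoffman's error bound \cite{Ho}, it has a solution $z$ with $|z-y|\leq Cr_0$, where $C$ depends only on the hyperplanes.

Since $\im\Pi_x\subset E(z)$, assumption {\bf(HN)} shows that the support function of $\Pi_xf_k(z,\nu,\As)$ is at least $2\delta$ on the unit vectors of $\im\Pi_x$. If $LCr_0\leq\delta$, that of $\Pi_xf_k(y,\nu,\As)$ is at least $\delta$. The latter set is compact and convex, so it contains the ball of radius $\delta$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEMH}]
Call a probability $\pi$ on $\R^d\times\R^d\times\I$ \emph{admissible for $(X,P)$} if its $(x,p)$-marginal is $\law(X,P)$ and it is carried by the closed set $\{x\in\overline{\M_k}\}$. Let $\nu_\pi$ be its $(x,k)$-marginal. We claim that
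\begin{equation}\label{relax}
\Hc(X,P)=\sup_{\pi\text{ admissible}}\int H_k(x,\nu_\pi,p)\,d\pi .
\end{equation}
For a labelling $K$, the law of $(X,P,K)$ is admissible, which gives one inequality. Conversely, let $\pi$ be admissible. By {\bf(R)} it is the law of a triple $(X'',P'',K)$ with $k(X'')=k(X)$ and $(X'',P'')$ uniformly close to $(X,P)$. Then $K$ is a labelling of $X$, and \eqref{relax} follows from
\begin{equation}\label{Hlip}
|H_k(x,\nu,p)-H_k(x',\nu',p')|\leq L(1+|p|)\big(|x-x'|+\dd(\nu,\nu')\big)+M|p-p'| .
\end{equation}

(i) Let $\pi_n$ be almost optimal in \eqref{relax} for $(X_n,P_n)$. This sequence is tight, and any weak limit $\pi$ is admissible for $(X,P)$. Along the corresponding subsequence $\nu_{\pi_n}\to\nu_\pi$. The integrals converge, by \eqref{Hlip} and the uniform integrability of $|P_n|$.

(ii) By {\bf(HG)}, if $(V,c)\in\G(X)$ and $c\leq c'\leq M$, then $(V,c')\in\G(X)$. The set $\G(X)+\{0\}\times[0,\infty)$ is the epigraph of a proper lsc convex function on $\Lb$, whose conjugate at $-P$ is $\Hc(X,P)$. The Fenchel-Moreau theorem gives the statement with $P$ ranging over all of $\Lb$.

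It remains to prove that $\Hc(X,\bar P)\leq\Hc(X,P)$ for $\bar P=\E[P|\mathcal F]$, since $\la\bar P,V\ra=\la P,V\ra$. Let $\pi$ be admissible for $(X,\bar P)$, and let $\vartheta_k(x,p)$ be the conditional probability of the index $k$ under $\pi$. The weights $\vartheta_k(X,\bar P)$ are $\mathcal F$-measurable. The measure defined by
\[
\pi'(D\times\{k\})=\E\big[\vartheta_k(X,\bar P)1_D(X,P)\big]
\]
is admissible for $(X,P)$, and $\nu_{\pi'}=\nu_\pi$. Since $H_k$ is convex in $p$, the conditional Jensen inequality shows that the integral in \eqref{relax} is at least as large for $\pi'$ as for $\pi$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{LEMcomp}]
In the finite case this is Ascoli's theorem together with the convergence theorem for usc inclusions with compact convex values \cite{AC}.

Let $\Om=[0,1]$. The paths of $X^n$ are $M$-Lipschitz, so the laws of $(\xi,X^n)$ are tight. We extract a subsequence along which they converge and $c^n\to c$ weakly-$*$, and we realize the limit $(\xi',X)$ on $\Om$. The variables $|X^n_s|^2$ are uniformly integrable. Hence $\law(X^n_s)\to\law(X_s)$ in $\Pt$, uniformly in $s$ by equicontinuity.

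Let $\Phi$ be a bounded continuous map from the space of paths to $\R^d$, and put
\[
\phi_n(s)=-\la\Phi(X^n),\dot X^n_s\ra-c^n_s,\qquad\phi(s)=-\la\Phi(X),\dot X_s\ra-c_s .
\]
The integral of $\phi_n$ over an interval involves only an increment of $X^n$ and the integral of $c^n$, so it converges to that of $\phi$. The $\phi_n$ are uniformly bounded, and Fatou's lemma gives $\phi\leq\limsup\phi_n$ a.e. Moreover $\phi_n(s)\leq\Hc(\tilde X^n_s,\Phi(X^n))$, and $(\tilde X^n_s,\Phi(X^n))\to(X_s,\Phi(X))$ in law. By Lemma \ref{LEMH}(i),
\[
-\la\Phi(X),\dot X_s\ra-c_s\leq\Hc(X_s,\Phi(X))\qquad\text{for a.e. }s .
\]
Let $\mathcal F$ be the $\sigma$-field generated by the path $X$. Countably many of the variables $\Phi(X)$ form a dense subset of the $\mathcal F$-measurable elements of $\Lb$, and $\Hc(X_s,\cdot)$ is Lipschitz. Since $c\leq M$, Lemma \ref{LEMH}(ii) shows that $(X,c)$ is a trajectory.
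\end{proof}

\end{document}
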